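# Decoupling Training-Free Guided Diffusion at a Logarithmic Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

We study posterior sampling with an unconditional diffusion model and a guidance loss computed by a neural network. ADMM-type methods decouple the two through a quadratic penalty. In optimization, a dual variable makes this decoupling exact at a fixed penalty. In sampling, existing guarantees for general nonlinear losses use a penalty that grows polynomially with the dimension. We construct a *random* dual variable, computed by a randomized backpropagation, that removes this growth. For a network with $n$ analytic neurons and bounded sensitivities, a penalty of order $\log(n/\varepsilon)$ leaves a bias of at most $\varepsilon$ for every prior. If the posterior satisfies a log-Sobolev inequality, the number of calls to the diffusion model is polylogarithmic in the network size and the accuracy. For arbitrary priors, one iteration moves at least as much, up to $O(\varepsilon)$, as noising and denoising with a perfectly trained conditional model at half the noise variance. The logarithmic penalty is necessary, and without analyticity a penalty of nearly $\sqrt d$ is necessary in dimension $d$.

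## 1. Introduction

Training-free guidance combines a diffusion model for a prior $p$ on $\mathbb R^d$ with a loss $g$ that measures how badly a sample violates a condition [1, 2, 3]. The goal is to sample the posterior $\pi\propto e^{-g}p$. Zhang et al. [1] proposed to give the prior and the loss separate variables $x$ and $z$, joined by a penalty $\frac\rho2\|x-z\|^2$ and by the dual variable of ADMM. The dual variable is meant to balance the two parts without a tuned guidance weight. Their analysis concerns stationary points of $\log p-g$. It leaves open whether a dual variable can also produce the right *distribution*.

The usual sampling version of this decoupling, the split Gibbs sampler [4, 5, 6, 7], does not. It replaces the likelihood $e^{-g}$ by a blurred copy. Already for $p=\mathcal N(0,I)$ and $g=\|x\|^2/2$, a total variation error $\varepsilon$ requires $\rho\gtrsim\sqrt d/\varepsilon$, and a large penalty makes the chain slow. The blur can be undone when $g$ is quadratic [8, 9]. For a general smooth loss and a log-concave prior, the sampler of Liu and Chewi [10] corrects the bias by Metropolis steps. Its penalty and its number of calls to the prior both scale as $\sqrt d$.

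We show that a suitable dual variable solves the problem for neural network losses. The reason is that the likelihood of a network with analytic activations is, up to a factor $e^{\pm\varepsilon}$, a positive mixture of Gaussians of precision $\rho$, where $\rho$ depends on the size of the network only through $\log(n/\varepsilon)$. The mixture component can be sampled by a backward pass with one random multiplier per neuron. Given the component, the posterior is a plain denoising problem, which the unconditional model solves.

We prove four results about this sampler.

1. It has bias at most $\varepsilon$ for every prior, and never rejects an output of the diffusion model (Theorem 1).
2. Under a log-Sobolev inequality, it needs polylogarithmically many calls, starting from an unconditional sample (Theorem 2).
3. Without such an inequality, it still keeps pace with a trained conditional model run at half the noise variance (Theorem 3).
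4. Neither the logarithm nor the analyticity assumption can be dropped (Theorem 4).

## 2. Preliminary

### 2.1 Diffusion Model

The prior $p$ is any probability measure on $\mathbb R^d$. It need not have a density. We write $c=e^{-g}$, assume $\int c\,dp<\infty$, and set $\pi\propto c\,p$. Running the exact reverse diffusion [2] from a point $z$ at noise variance $1/\rho$ down to zero noise samples the *denoising kernel*
$$\mathsf D_\rho(dx\mid z)\propto e^{-\rho\|x-z\|^2/2}\,p(dx).$$
This is the sampling counterpart of the proximal operator [13]. A *call* is one draw from this kernel. If each call is only accurate to $\varepsilon'$ in total variation (TV), then $m$ calls add $m\varepsilon'$ to our error bounds. Throughout, $Z$ is a standard normal variable, $\gamma$ is its density, and matrix norms are spectral norms.

### 2.2 Guidance Network

The loss is computed by a feedforward network with $n$ neurons:
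$$u=Ax+Wh+b,\qquad h_i=\varphi_i(u_i)+\mathbf e_i,\qquad g(x,\mathbf e)=\langle\beta,h\rangle .$$
The matrix $W$ is strictly lower triangular, so any depth and any skip connections are allowed. The vector $\mathbf e\in\mathbb R^n$ is a perturbation used only to measure sensitivity. We write $g(x)$ and $u(x)$ for the values at $\mathbf e=0$.

Each activation is $C^2$ on $\mathbb R$ with $|\varphi_i''|\le1$. It comes with an interval $I_i$ such that $\varphi_i$ extends holomorphically, still with $|\varphi_i''|\le1$, to the complex points at distance less than $1$ from $I_i$. After division by an absolute constant, GELU, SiLU, tanh, softplus, $\log\cosh$ and $u^2$ qualify with $I_i=\mathbb R$. Products of neurons are differences of squares, so they are covered too.

Fix $B>0$, $\Gamma\ge1$ and $\Lambda\ge0$. A point $x$ is **regular** if $u_i(x)\in I_i$ for all $i$ and
$$\|\partial_xu(x,0)\|\le B,\qquad \|\partial_{\mathbf e}u(x,0)\|\le\Gamma,\qquad g(x,\mathbf e)\ge g(x)-\Lambda\|\mathbf e\|_1\quad\text{for all }\mathbf e. \tag{2.1}$$
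With $D=\operatorname{diag}\varphi_i'(u_i(x))$, the two Jacobians are
$$J=(I-WD)^{-1}A,\qquad G=(I-WD)^{-1}W .$$
The last condition in (2.1) implies $\|\nabla_{\mathbf e}g(x,0)\|_\infty\le\Lambda$. The chain rule then gives, at regular points,
$$\nabla^2g=J^\top\operatorname{diag}\big(\varphi_i''(u_i)\,\partial_{\mathbf e_i}g\big)J,\qquad\|\nabla^2g\|\le B^2\Lambda. \tag{2.2}$$
These conditions allow $g$ to be of order $d$ and $\|\nabla g\|$ of order $\sqrt d$, as happens for losses that are sums over pixels.

## 3. Conditional Sampling by a Random Dual Variable

For a positive measure $H$ on $\mathbb R^d$, define
$$\tilde c(x)=\int e^{-\rho\|x-z\|^2/2}H(dz),\qquad \mathsf G(dz\mid x)=\frac{e^{-\rho\|x-z\|^2/2}H(dz)}{\tilde c(x)}. \tag{3.1}$$
If $z\sim\mathsf G(\cdot\mid x)$ and $\nu=\rho(x-z)$, then
$$\frac{\tilde c(x')}{\tilde c(x)}=\mathbb E\exp\Big(-\langle\nu,x'-x\rangle-\frac\rho2\|x'-x\|^2\Big).$$
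So $\nu$ is a random dual variable whose augmented Lagrangian term gives an unbiased estimate of the likelihood ratio. From now on $0<\varepsilon\le1/10$.

**Proposition 1.** *Suppose $|\log(\tilde c/c)|\le\varepsilon$ holds $p$-almost everywhere, and let $\tilde\pi\propto\tilde c\,p$. The chain that draws $z\sim\mathsf G(\cdot\mid x)$ and then $x'\sim\mathsf D_\rho(\cdot\mid z)$ is reversible for $\tilde\pi$. Moreover $|\log(d\tilde\pi/d\pi)|\le2\varepsilon$ and $\mathrm{TV}(\tilde\pi,\pi)\le\varepsilon$.*

*Proof.* The two kernels are the conditionals of the joint law proportional to $e^{-\rho\|x-z\|^2/2}p(dx)H(dz)$, whose $x$-marginal is $\tilde\pi$. The density $d\tilde\pi/d\pi$ is a function with values in $[e^{-\varepsilon},e^\varepsilon]$ divided by its mean. This gives the first bound, and also $\mathrm{TV}\le\frac12e^\varepsilon\sinh\varepsilon\le\varepsilon$. ∎

We call this the *ideal chain*. It remains to find $H$ and to sample $\mathsf G$. We use the parameters
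$$N=\lceil5\log(28n/\varepsilon)\rceil,\qquad r=10^{10}(\Lambda+\Gamma^2N),\qquad \rho=64B^2r,\qquad R=64\Gamma^2r, \tag{3.2}$$
together with
$$a=\sqrt N,\qquad\theta=1/625,\qquad\delta=7e^{-N/5},\qquad\kappa=\sqrt R/r,\qquad M=\theta/(2\kappa).$$
The constants are chosen to keep the proofs short.

**Decoupling the neurons.** Given an anchor $v\in\mathbb R^n$, the *tangent network* replaces each activation by
$$h_i=\varphi_i(v_i)+\varphi_i'(v_i)(u_i-v_i)+\eta_i/\sqrt R,$$
where $\eta\in\mathbb R^n$ is a free variable. Put $s=(\sqrt\rho\,x,\eta)$. The output $g_v(s)$ of the tangent network is affine in $s$, and so is
$$t:=\sqrt r\,(u-v)=\tau+Ts,\qquad T=[P\ \ Q].$$
With $D_v=\operatorname{diag}\varphi_i'(v_i)$, the blocks are
$$P=\frac{(I-WD_v)^{-1}A}{8B},\qquad Q=\frac{(I-WD_v)^{-1}W}{8\Gamma}.$$
The matrix $Q$ is strictly lower triangular. The tangent network agrees with the true one when $\eta_i=E_i(t_i)$ for all $i$, where
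$$E_i(t)=\sqrt R\,\Big[\varphi_i\big(v_i+t/\sqrt r\big)-\varphi_i(v_i)-\varphi_i'(v_i)\,t/\sqrt r\Big].$$
We also set
$$F(s)=g_v(s)+\|\tau+Ts\|^2,\qquad S=I-2T^\top T .$$

**Deconvolving one neuron.** Each $\eta_i$ will receive a multiplier $\lambda_i$ and a penalty $\eta_i^2/2$. We need to write $\exp(-\lambda_iE_i(t)-E_i(t)^2/2)$ as a Gaussian mixture in the scalar $t$.

Call $\psi$ *mild* if it is holomorphic near the disc $|t|\le25a$, is real on the real axis, has $\psi(0)=\psi'(0)=0$, and satisfies $|\psi''|\le\theta$ on the disc. Let $f_N$ be the Taylor polynomial of degree $N$ of $f=e^{-\psi}$ at $0$. The *kernel* of $\psi$ is
$$K(w)=K^\circ(w)\,\mathbf 1\{|w|\le3a\},\qquad K^\circ(w)=\mathbb E f_N(w+\mathrm iZ).$$
Thus $K^\circ$ is the real polynomial obtained by replacing each monomial of $f_N$ with the corresponding Hermite polynomial.

**Proposition 2.** *For mild $\psi$ and real $t,w$:*

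1. *$0\le K(w)\le3e^{18\theta N}$;*
2. *$K(w)\gamma(w-t)e^{\psi(t)}\le1$ if $|t|\le a$;*
3. *$|(K*\gamma)(t)\,e^{\psi(t)}-1|\le\delta$ if $|t|\le2a$.*

*Remarks.* Inverting a Gaussian convolution by a Hermite series is classical, and Lou, Bresler and Pananjady [11] use a closely related series for scalar statistical reductions. We need positivity and a *relative* error bound, because the likelihood can be exponentially small. The random anchor makes the slope of $E_i$ tiny on the relevant range. This is why the penalty does not gain a constant factor at each layer.

## 4. Algorithm and Theoretical Analysis

---

**Algorithm 1: Guided diffusion with a random dual variable**

**Input:** the kernel $\mathsf D_\rho$, the guidance network, and an initial point $x_0$.

**For** $k=0,\dots,m-1$, with $x=x_k$:

1. *Forward pass.* Draw $v\sim\mathcal N(u(x),I/r)$. Set $t=\sqrt r\,(u(x)-v)$, $\eta_i=E_i(t_i)$ and $s=(\sqrt\rho\,x,\eta)$.
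2. *Gaussian part of the dual.* Draw $\zeta\sim\mathcal N(\nabla F(s)-s,\,S)$. Write $\zeta=(\zeta_0,\zeta_1,\dots,\zeta_n)$ with $\zeta_0\in\mathbb R^d$.
3. *Backward pass.* For $i=n,\dots,1$:
   - set $\lambda_i=\zeta_i-\sum_{j>i}Q_{ji}w_j$;
   - let $K_i$ be the kernel of $\psi_i=\lambda_iE_i+E_i^2/2$;
   - draw $w_i$ with density proportional to $K_i(w)\gamma(w-t_i)$.
4. *Reverse diffusion.* Set $z=(P^\top w-\zeta_0)/\sqrt\rho$ and draw $x_{k+1}\sim\mathsf D_\rho(\cdot\mid z)$.

If $\|t\|_\infty>a$, or if some $|\lambda_i|>M$, the dual update *aborts* and step 4 uses $z=x$.

---

The algorithm is only run at regular points. There, the proof of Theorem 1 shows that $\|T\|^2\le1/8$ and that each $\psi_i$ is mild unless the update aborts.

The dual update is cheap. A product with $T$ or $T^\top$ is one pass through the tangent network. Since $\|I-S\|\le1/4$, the binomial series for $S^{1/2}$ implements step 2 to TV error $\varepsilon$ in $O(\log((n+d)/\varepsilon))$ passes. Step 3 is one backward pass. To draw $w_i$ exactly, propose uniformly on $[-3a,3a]$ and accept with the probability in Proposition 2(2). This takes $O(\sqrt N)$ trials on average. Given the Taylor coefficients of the activations, the work per neuron is polynomial in $N$. The theorems below treat step 2 as exact.

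**Bias.** The dual update samples from a Gaussian mixture representation of the likelihood.

**Theorem 1.** *With the parameters (3.2), so that*
$$\rho=O\big(B^2\Lambda+B^2\Gamma^2\log(n/\varepsilon)\big),$$
*there is a positive measure $H$, independent of the prior, such that at every regular $x$:*

1. *$|\log\tilde c(x)+g(x)|\le\varepsilon$;*
2. *the variable $z$ in Algorithm 1 is within TV distance $\varepsilon$ of $\mathsf G(\cdot\mid x)$.*

*Consequently, for every prior carried by regular points and every regular start, $m$ iterations of Algorithm 1 are within TV distance $m\varepsilon$ of the ideal chain. Its stationary law is within $\varepsilon$ of $\pi$.*

*Remarks.* By (2.2), the term $B^2\Lambda$ is the chain-rule bound on the smoothness of $g$. Nonconvex ADMM already asks for a penalty proportional to the smoothness. Sampling adds only the logarithmic term. Depth enters through $B,\Gamma,\Lambda$ and in no other way. All remaining proofs are in Appendix A.

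**Convergence analysis.** We say that $\pi$ satisfies $\mathrm{LSI}(\alpha)$ if $\operatorname{Ent}_\pi f\le\frac1{2\alpha}\mathbb E_\pi[\|\nabla f\|^2/f]$ for all smooth positive $f$. This holds, for example, when $\pi$ is $\alpha$-strongly log-concave on a convex set.

**Theorem 2.** *Suppose every point is regular and $\pi$ satisfies $\mathrm{LSI}(\alpha)$. Let $x_0\sim p$ and $\Delta=\mathrm{KL}(p\|\pi)\le\mathbb E_pg-\inf g$. Then*
$$\mathrm{TV}(\operatorname{Law}x_m,\pi)\le(m+1)\varepsilon+\sqrt{\Delta+1}\,\Big(1+\frac{\alpha}{7\rho}\Big)^{-m/2}.$$
*In particular, with $\mathcal K=2+B^2(\Lambda+\Gamma^2)/\alpha$, a TV error $\varepsilon_0\le1/2$ is reached with*
$$m=O\Big(\mathcal K\,\log^2\frac{n\mathcal K(\Delta+1)}{\varepsilon_0}\Big)\ \text{calls}.$$

*Remarks.* The prior need not be smooth or log-concave, and $g$ need not be convex. For an $L$-smooth loss, the bound of [10] is $\tilde O((L/\alpha)\sqrt d\log^4(1/\varepsilon_0))$. Theorem 2 removes the factor $\sqrt d$, at the price of replacing $L$ by $B^2(\Lambda+\Gamma^2)$.

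**Comparison with a trained model.** Posterior sampling is intractable for general priors under cryptographic assumptions [12], so one cannot expect fast mixing in general. One can still ask what is lost by not training. The *trained chain* adds noise $\mathcal N(0,I/(2\rho))$ to $x$ and removes it with the exact denoising kernel of $\pi$ itself. For a test function $f$, put
$$\mathcal E(f)=\tfrac12\mathbb E\big(f(x_1)-f(x_0)\big)^2,\qquad x_0\sim\pi,$$
for one iteration of Algorithm 1. Let $\mathcal E_*(f)$ be the same quantity for the trained chain.

**Theorem 3.** *There is a Markov kernel $\Phi$ such that, for every regular $x$, applying $\Phi$ to $\mathcal N(x,I/(2\rho))$ gives a law within TV distance $3\varepsilon$ of $\mathsf G(\cdot\mid x)$. For every prior carried by regular points and every measurable $f:\mathbb R^d\to[0,1]$,*
$$\mathcal E(f)\ge\mathcal E_*(f)-5\varepsilon .$$
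*If the trained chain has spectral gap $\gamma_*\in(0,1]$ and $\operatorname{Law}x_0\le\Omega\pi$, then*
$$\mathrm{TV}(\operatorname{Law}x_m,\pi)\le(m+1)\varepsilon+\Omega\sqrt{(1-\gamma_*)^m+5\varepsilon/\gamma_*}.$$

*Remarks.* Taking $f$ to be an indicator shows that, up to $O(\varepsilon)$, decoupling creates no bottleneck that the trained chain lacks. The prior may be discrete or lie on a manifold. The comparison is at the stated noise level only, since a trained model could also start from pure noise.

**Lower bounds.** A *$\rho$-decoupled sampler* knows $g$ and makes $m$ calls, with adaptively chosen centers and with penalties at most $\rho$. It returns one of the $m$ answers. It may reweight, reject and compute without limit.

**Theorem 4.** *There is an absolute $c_1>0$ such that the following holds for large $d$. Let $p=\mathcal N(0,I)$. In each case there is a loss with $\|\nabla^2g\|\le1/2$ for which every $\rho$-decoupled sampler with TV error at most $1/2$ needs the stated number of calls.*

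1. *If $\rho\le c_1\log d$, then $m\ge\exp(c_1\sqrt d)$. Here $g$ is a guidance network with $n=d$, and every point is regular with $B=\Gamma=\Lambda=1$.*
2. *If $\rho\le c_1\sqrt d/\log^2d$, then $m\ge\exp(c_1\log^2d)$. Here $g$ meets the same conditions, except that $\varphi_i''$ is only required to be bounded on the real axis.*

*Remarks.* For analytic networks with constant $B,\Gamma,\Lambda,\alpha$ and with $n,\Delta$ polynomial in $d$, the worst-case penalty needed for polynomially many calls is therefore $\Theta(\log d)$. Part 2 shows that the penalty of order $\sqrt d$ in [10] is nearly the best possible for general smooth losses. Both bounds concern decoupled samplers only.

## 5. Examples

### 5.1 Pixelwise Guidance by a Deep Network

Consider $\ell$ layers of activations with $I_i=\mathbb R$ and $|\varphi_i'|\le1$ on $\mathbb R$. Suppose each weight matrix has spectral norm and absolute column sums at most $\sigma$, where $\sigma\ge1$. Let $g$ be a sum of last-layer outputs with coefficients bounded by $\beta_0$. An example is a $\log\cosh$ distance between a predicted sketch and a target sketch.

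Expanding $(I-WD)^{-1}$ as a finite geometric series, and propagating $\mathbf e$ in the $\ell_1$ norm, shows that every point is regular with
$$B=\Gamma=\ell\sigma^\ell,\qquad\Lambda=\beta_0\sigma^\ell .$$
For a fixed convolutional network, $\sigma$ does not depend on the resolution. The penalty therefore grows only logarithmically with the number of pixels.

### 5.2 Explicit Priors

For a Gaussian prior $\mathcal N(0,I)$, a product Laplace prior or the uniform law on a box, a call consists of $d$ scalar draws. Theorem 2 then gives a high-accuracy sampler whose total work is $\mathcal K$ times the cost of evaluating $g$, up to polylogarithmic factors.

## 6. Related Works

### 6.1 Training-Free Guided Diffusion and Splitting

Diffusion posterior sampling [3] approximates the conditional score, and ADMMDiff [1] uses a deterministic dual update. Split Gibbs samplers [4, 5, 6, 7] become exact only as $\rho\to\infty$. For quadratic losses, exactness at a finite penalty goes back to half-quadratic augmentation [17]. It was developed for diffusion priors by Bruna and Han [8] and by Wang, Weare and Dinner [9]. Theorem 1 extends this Gaussian deconvolution to deep nonlinear losses, with an exponentially small error.

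The trained chain is the proximal sampler [13, 14] for $\pi$. Liu and Chewi [10] implement it from the prior's denoising kernel. Query bounds that are subpolynomial in $d$ are now known when the *entire* potential has a Lipschitz gradient [15, 16]. Those results need no analyticity, but they do not cover nonsmooth or singular priors, and their bounds are not polylogarithmic.

### 6.2 Auxiliary Variables for Nonlinear Models

Probit regression has an exact Gaussian augmentation [18], whose mixing in high dimension is analyzed in [19]. Variables attached to individual neurons appear in ADMM training of networks [20]. They also appear in the Gibbs sampler of [21], which changes the model by adding noise to every layer. Our multipliers preserve the original likelihood to relative error $\varepsilon$.

Part (a) of Lemma 1 below is a variant of the scalar reduction in [11]. The proof of Theorem 2 uses the entropic stability argument of Chen and Eldan [22].

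## 7. Conclusion and Future Work

A random dual variable lets a decoupled sampler reach the posterior at a penalty that is logarithmic in the network size and the accuracy. The results assume accurate denoising and do not cover ReLU networks. The constants are far from practical, and we report no experiments. It remains to find practical constants, and to determine whether momentum can replace $\mathcal K$ by $\sqrt{\mathcal K}$ in Theorem 2.

## References

[1] Y. Zhang, Z. Liu, Z. Li, Z. Li, J. J. Clark, X. Si. Decoupling training-free guided diffusion by ADMM. arXiv:2411.12773.

[2] Y. Song et al. Score-based generative modeling through stochastic differential equations. ICLR, 2021.

[3] H. Chung et al. Diffusion posterior sampling for general noisy inverse problems. ICLR, 2023.

[4] M. Vono, N. Dobigeon, P. Chainais. Split-and-augmented Gibbs sampler. arXiv:1804.05809.

[5] M. Vono, D. Paulin, A. Doucet. Efficient MCMC sampling with dimension-free convergence rate using ADMM-type splitting. JMLR, 2022.

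[6] F. Coeurdoux, N. Dobigeon, P. Chainais. Plug-and-play split Gibbs sampler. IEEE Trans. Image Process., 2024.

[7] X. Xu, Y. Chi. Provably robust score-based diffusion posterior sampling for plug-and-play image reconstruction. NeurIPS, 2024.

[8] J. Bruna, J. Han. Posterior sampling with denoising oracles via tilted transport. arXiv:2407.00745.

[9] W. Wang, J. Weare, A. R. Dinner. Composing diffusion priors with explicit physical context via generative Gibbs sampling. arXiv:2605.10642.

[10] L. Liu, S. Chewi. A proximal gradient algorithm for composite log-concave sampling. arXiv:2605.12461.

[11] M. Lou, G. Bresler, A. Pananjady. Efficient reductions from a Gaussian source with applications to statistical-computational tradeoffs. arXiv:2510.07250.

[12] S. Gupta, A. Jalal, A. Parulekar, E. Price, Z. Xun. Diffusion posterior sampling is computationally intractable. ICML, 2024.

[13] Y. T. Lee, R. Shen, K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. COLT, 2021.

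[14] Y. Chen, S. Chewi, A. Salim, A. Wibisono. Improved analysis for a proximal algorithm for sampling. COLT, 2022.

[15] OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, 2026.

[16] W. Guo, B. Yuan, Y. He, J. Liang, M. Tao, Y. Chen. Subpolynomial-query proximal sampling beyond log-concavity. arXiv:2611.03442.

[17] D. Geman, C. Yang. Nonlinear image recovery with half-quadratic regularization. IEEE Trans. Image Process., 1995.

[18] J. Albert, S. Chib. Bayesian analysis of binary and polychotomous response data. JASA, 1993.

[19] F. Ascolani, G. Zanella. Mixing times of data-augmentation Gibbs samplers for high-dimensional probit regression. arXiv:2505.14343.

[20] G. Taylor et al. Training neural networks without gradients: a scalable ADMM approach. ICML, 2016.

[21] G. Piccioli, E. Troiani, L. Zdeborová. Gibbs sampling the posterior of neural networks. J. Phys. A, 2024.

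[22] Y. Chen, R. Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. FOCS, 2022.

[23] R. Holley, D. Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. J. Stat. Phys., 1987.

## Appendix A. Theoretical Analysis

The parameter choices give
$$N\ge28,\quad n\delta\le\frac\varepsilon4,\quad\frac{\Gamma a}{\sqrt r}\le10^{-5},\quad\kappa a\le10^{-4},\quad M\ge8a,\quad\frac{\Lambda}{\sqrt R}\le\frac M8. \tag{A.1}$$
We repeatedly use the tail bound
$$\mathbb E\big[e^{Z^2/8};|Z|>y\big]\le e^{-y^2/4}\,\mathbb Ee^{3Z^2/8}=2e^{-y^2/4}. \tag{A.2}$$

### A.1 Proof of Proposition 2

**Step 1: polynomial bounds.** On the disc $|t|\le25a$ we have $|\psi(t)|\le\theta|t|^2/2$. Note that $\theta(25a)^2=N$. By Cauchy's estimate, the $j$-th Taylor coefficient of $f$ has modulus at most $e^{\theta y^2/2}y^{-j}$ for $0<y\le25a$.

For $j\le N$ this holds for all $y>0$, because the bound is increasing for $y\ge\sqrt{j/\theta}$, and $\sqrt{j/\theta}\le25a$. Take $y=2|t|$ for $j\le N$, and $y=25a$ for $j>N$. Summing gives
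$$|f_N(t)|\le2e^{2\theta|t|^2}\quad(t\in\mathbb C),\qquad|f_N(t)-f(t)|\le e^{N/2}5^{-N}\le e^{-N}\quad(|t|\le5a). \tag{A.3}$$
Hence, for real $w$,
$$|K^\circ(w)|\le2(1-4\theta)^{-1/2}e^{2\theta w^2}\le3e^{2\theta w^2}. \tag{A.4}$$
This proves the upper bound in (1). For an independent copy $Z'$ of $Z$, rotation invariance gives $\mathbb E(Z'+\mathrm iZ)^j=0$ for $j\ge1$. Therefore $K^\circ*\gamma=f_N$.

**Step 2: positivity.** Let $|w|\le3a$. Since $|\psi'|\le4\theta a$ on $[-4a,4a]$, there is $q\in[-a,a]$ with $q=\psi'(w+q)$. Put $y=w+q$. Shifting the contour of the Gaussian integral gives
$$K^\circ(w)=e^{q^2/2}\,\mathbb E\big[f_N(y+\mathrm iZ)e^{\mathrm iqZ}\big].$$
For $|Z|\le a$, Taylor's formula gives $f(y+\mathrm iZ)e^{\mathrm iqZ}=f(y)e^{\vartheta}$ with $|\vartheta|\le\theta Z^2/2$. Also $f(y)\ge e^{-8\theta N}$. By (A.2) and (A.3),
$$\Big|\frac{K^\circ(w)}{e^{q^2/2}f(y)}-1\Big|\le\mathbb P(|Z|>a)+\mathbb E\big(e^{\theta Z^2/2}-1\big)+e^{8\theta N}\big(e^{-N}+4e^{32\theta N-N/4}\big)\le\frac12 .$$
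So $K\ge0$. The point $y$ is a critical point, and hence a minimizer, of the convex function $t\mapsto(t-w)^2/2-\psi(t)$ on $[-25a,25a]$. Thus $K(w)\le\frac32e^{(t-w)^2/2-\psi(t)}$, which proves (2).

**Step 3: accuracy.** Let $|t|\le2a$. Then $K(t+Z)\ne K^\circ(t+Z)$ only if $|Z|>a$. By (A.2)–(A.4),
$$|(K*\gamma)(t)-f(t)|\le e^{-N}+6e^{16\theta N-N/4}.$$
Divide by $f(t)\ge e^{-2\theta N}$ and use $\frac14-18\theta>\frac15$. ∎

### A.2 Proof of Theorem 1

**Step 1: admissible anchors.** Call $v$ *admissible* if $\|T\|^2\le1/8$ and $\operatorname{dist}(v_i,I_i)\le1/2$ for all $i$. This property does not involve $x$.

For admissible $v$, each $E_i$ is holomorphic near the disc $|t|\le25a$, with $E_i(0)=E_i'(0)=0$ and $|E_i''|\le\kappa$. On that disc, for real $\lambda$,
$$\big|(\lambda E_i+E_i^2/2)''\big|\le\kappa|\lambda|+\tfrac32\kappa^2(25a)^2\le\kappa|\lambda|+10^{-5}. \tag{A.5}$$
So $\psi_i$ is mild when $|\lambda_i|\le M$. When $|\lambda_i|>M$ we define $K_i=0$.

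If $x$ is regular and $\sqrt r\,\|u(x)-v\|_\infty\le a$, then $v$ is admissible. Indeed, $\|D_v-D\|\le a/\sqrt r$ and
$$I-WD_v=(I-WD)\big(I-G(D_v-D)\big).$$
The inverse of the last factor has norm at most $2$ by (A.1). Hence $\|P\|,\|Q\|\le1/4$.

**Step 2: the mixture.** Let $\omega=(v,\zeta,w)$ with $v$ admissible. Define $(\lambda_0,\lambda)=\zeta-T^\top w$, with $\lambda_0\in\mathbb R^d$, and $z(\omega)=-\lambda_0/\sqrt\rho$. These agree with Algorithm 1. Together with the kernels $K_i$, they are functions of $\omega$ alone.

Let $\mathsf n(\zeta\mid s)$ be the density of $\mathcal N(\nabla F(s)-s,S)$. Since $\nabla F(s)-s=\nabla F(0)-Ss$, expanding the square gives
$$e^{-F(s)}\mathsf n(\zeta\mid s)=e^{-F(0)}\mathsf n(\zeta\mid0)\,e^{-\langle\zeta,s\rangle-\|s\|^2/2}. \tag{A.6}$$
For an *arbitrary* $s=(X,\eta)\in\mathbb R^d\times\mathbb R^n$, with $t=\tau+Ts$, define
$$\Xi(\omega;s)=e^{-g_v(s)}\,r^{n/2}\,\mathsf n(\zeta\mid s)\prod_{i=1}^n\gamma(t_i)\,K_i(w_i)\,\gamma(w_i-t_i)\,e^{\lambda_i\eta_i+\eta_i^2/2}.$$
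Set $\Xi=0$ if $v$ is not admissible. We have
$$\prod_i\gamma(t_i)\gamma(w_i-t_i)=(2\pi)^{-n}e^{-\|t\|^2+\langle w,t\rangle-\|w\|^2/2}.$$
Combining this with (A.6), all terms in $\eta$ cancel:
$$\Xi(\omega;s)=\Xi(\omega;0)\,e^{-\langle\lambda_0,X\rangle-\|X\|^2/2}. \tag{A.7}$$

Let $H$ be the image of the positive measure $\Xi(\omega;0)e^{\|\lambda_0\|^2/2}d\omega$ under $\omega\mapsto z(\omega)$. By (A.7),
$$\tilde c(x)=\int\Xi\big(\omega;(\sqrt\rho\,x,\eta)\big)\,d\omega, \tag{A.8}$$
and $\mathsf G(\cdot\mid x)$ is the law of $z(\omega)$ under the normalized integrand. In (A.8) we may choose $\eta$ to be any function of $(x,v)$. From now on $x$ is regular.

**Step 3: upper bound on $\tilde c$.** For $i=1,\dots,n$ in turn, choose
$$\eta_i=E_i(t_i)\,\mathbf 1\{|t_i|\le a\}.$$
This is well defined for every $v\in\mathbb R^n$, because $t_i$ involves only $\eta_1,\dots,\eta_{i-1}$.

The tangent network now equals the true network with a perturbation $\mathbf e$. Here $\mathbf e_i=0$ if $|t_i|\le a$, and $|\mathbf e_i|\le t_i^2/(2r)$ otherwise. By (2.1) and $\Lambda\le r/4$,
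$$e^{-g_v(s)}\le c(x)\prod_i\exp\big(\tfrac18t_i^2\,\mathbf 1\{|t_i|>a\}\big).$$
By Proposition 2, whatever the value of $\lambda_i$,
$$\int K_i(w_i)\gamma(w_i-t_i)e^{\lambda_i\eta_i+\eta_i^2/2}\,dw_i\le\begin{cases}1+\delta,&|t_i|\le a,\\3e^{18\theta N},&|t_i|>a.\end{cases}$$
Since $\lambda_i$ involves only $w_{i+1},\dots,w_n$, we can apply this bound to integrate out $w_1$, then $w_2$, and so on. The integral over $\zeta$ then equals $1$.

Finally, extend the integral over $v$ to all of $\mathbb R^n$. We have $t_i=\sqrt r(u_i-v_i)$, where $u_i$ depends only on $v_1,\dots,v_{i-1}$. So under $r^{n/2}\prod_i\gamma(t_i)\,dv$ the $t_i$ are independent standard normals. By (A.2),
$$\tilde c(x)\le c(x)\big(1+\delta+6e^{18\theta N-N/4}\big)^n\le c(x)(1+2\delta)^n. \tag{A.9}$$

**Step 4: the update aborts with probability at most $n\delta$.** In Algorithm 1, $t\sim\mathcal N(0,I)$. Work on the event $\|t\|_\infty\le a$. Define
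$$\mu_i=\lambda_i+\eta_i,\qquad\chi_i=w_i-t_i+\mu_iE_i'(t_i).$$
Note that $\psi_i'(t_i)=\mu_iE_i'(t_i)$. For the analysis, continue the backward pass when $|\lambda_i|>M$ by choosing $w_i$ so that $\chi_i=0$.

If $|\lambda_i|\le M$ and $|y|\le a$, then Proposition 2(3) gives, conditionally on all earlier draws,
$$\mathbb Ee^{y\chi_i}=e^{y^2/2+y\psi_i'(t_i)}\frac{(K_i*\gamma)(t_i+y)}{(K_i*\gamma)(t_i)}\le\frac{1+\delta}{1-\delta}\,e^{(1+\theta)y^2/2}\le e^{3\delta+y^2}. \tag{A.10}$$
The final bound also holds when $\chi_i=0$.

Write $E'=\operatorname{diag}E_i'(t_i)$, and let $\xi$ be the $\eta$-block of the centered Gaussian noise in $\zeta$. Then
$$\mu=\nabla_\eta g_v+Q^\top(2t-w)+\xi=\nabla_\eta g_v+Q^\top(t-\chi)+Q^\top E'\mu+\xi .$$
Let $U=(I-E'Q)^{-1}$. The perturbed true network is the tangent network with $\eta_i=E_i(t_i)+\sqrt R\,\mathbf e_i$. Differentiating at $\mathbf e=0$ gives $\partial_{\mathbf e}\eta=\sqrt R\,U$. Hence
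$$U^\top\nabla_\eta g_v=\frac{\nabla_{\mathbf e}g(x,0)}{\sqrt R},\qquad QU=\frac G{8\Gamma}.$$
Solving for $\mu$, we obtain
$$\mu=\frac{\nabla_{\mathbf e}g(x,0)}{\sqrt R}+\frac{G^\top(t-\chi)}{8\Gamma}+U^\top\xi. \tag{A.11}$$

Fix $j$, and let $y_j$ be the $j$-th column of $G/(8\Gamma)$. It is deterministic, and $\|y_j\|\le1/8$. We bound the contributions to the $j$-th coordinate of (A.11).

- The first term is at most $M/8$ in absolute value, by (A.1).
- We have $\mathbb P(|\langle y_j,t\rangle|>a)\le2e^{-32N}$.
- Iterating (A.10) gives $\mathbb Ee^{\pm8a\langle y_j,\chi\rangle}\le e^{3n\delta+N}$. So $|\langle y_j,\chi\rangle|>a$ has probability at most $2e^{1-7N}$.
- Since $U=I+E'QU$, we have $\|U\|\le1+\kappa a/8$. Also $S\preceq I$. Given $v$, the last term is therefore Gaussian with variance at most $2$. It exceeds $a$ in absolute value with probability at most $2e^{-N/4}$.

In addition, $|\eta_j|\le\kappa a^2/2\le a$. Outside the listed events, $|\lambda_j|\le M/8+4a\le M$. Their probabilities, together with $\mathbb P(|t_j|>a)\le2e^{-N/2}$, sum to at most $\delta$. A union bound over $j$ proves the claim.

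**Step 5: conclusion.** Let $\mathsf a_x(\omega)$ be the density of the algorithm's draws, restricted to runs that do not abort. Its mass is at least $1-n\delta$. On those runs the algorithm's $s$ satisfies $g_v(s)=g(x)$, so
$$\Xi(\omega;s)=c(x)\,\mathsf a_x(\omega)\prod_i(K_i*\gamma)(t_i)e^{\psi_i(t_i)}\ge(1-\delta)^nc(x)\,\mathsf a_x(\omega).$$
Integrating gives $\tilde c(x)\ge(1-2n\delta)c(x)$. With (A.9) and $n\delta\le\varepsilon/4$, this proves (1).

The same two inequalities give $\Xi/\tilde c(x)\ge(1-3n\delta)\mathsf a_x$. The two laws of $z$ therefore share mass at least $1-4n\delta\ge1-\varepsilon$, which proves (2).

Finally, $\mathsf D_\rho(\cdot\mid z)\ll p$, so all iterates are almost surely regular. Couple the two chains step by step and apply Proposition 1. ∎

### A.3 Proof of Theorem 2

**Step 1: covariance of the dual variable.** By (3.1), Theorem 1(1) and $\|\nabla^2g\|\le\rho$, for all $x,y\in\mathbb R^d$,
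$$\mathbb E_{\mathsf G(\cdot\mid x)}\,e^{\langle y,\,\rho(z-x)+\nabla g(x)\rangle}=e^{\rho\|y\|^2/2+\langle y,\nabla g(x)\rangle}\frac{\tilde c(x+y)}{\tilde c(x)}\le e^{2\varepsilon+\rho\|y\|^2}.$$
Apply this to $\pm y$ with $\|y\|=\rho^{-1/2}$, and use $\cosh q\ge1+q^2/2$. This gives
$$\operatorname{Cov}(\rho z\mid x)\preceq2(e^{1.2}-1)\rho I\preceq5\rho I\quad\text{for every }x.$$
The laws $\mathsf G(\cdot\mid x)$ form an exponential family with parameter $x$ and statistic $\rho z$. Its log-partition function thus has Hessian at most $5\rho I$ everywhere. So the centered statistic is sub-Gaussian with variance proxy $5\rho$.

**Step 2: entropy contraction.** Let $f(z)$ be bounded above and bounded away from zero. Put $\bar f(x)=\mathbb E[f(z)\mid x]$, which is smooth. Then $\nabla\bar f/\bar f$ is the change in the mean of $\rho z$ when $\mathsf G(\cdot\mid x)$ is reweighted by $f$. The variational formula for relative entropy and Step 1 give
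$$\|\nabla\bar f\|^2/\bar f\le10\rho\operatorname{Ent}(f\mid x).$$
By the Holley–Stroock principle [23], reweighting by a function whose logarithm has oscillation at most $2\varepsilon$ reduces the LSI constant by at most a factor $e^{2\varepsilon}$. So $\tilde\pi$ satisfies $\mathrm{LSI}(\alpha e^{-2\varepsilon})$. Under the stationary joint law,
$$\operatorname{Ent}\bar f\le\frac{7\rho}\alpha\,\mathbb E\operatorname{Ent}(f\mid x)=\frac{7\rho}\alpha\big(\operatorname{Ent}f-\operatorname{Ent}\bar f\big).$$
Hence $\operatorname{Ent}\bar f\le(1+\alpha/(7\rho))^{-1}\operatorname{Ent}f$. This extends to all $f\ge0$ of finite entropy by truncation.

**Step 3: conclusion.** In the ideal chain, let $f$ be the density of the current $z$ relative to its stationary law. Then $\bar f$ is the density of the next $x$ relative to $\tilde\pi$. By data processing and Step 2, each iteration divides $\mathrm{KL}(\cdot\|\tilde\pi)$ by at least $1+\alpha/(7\rho)$. Initially $\mathrm{KL}(p\|\tilde\pi)\le\Delta+2\varepsilon$. Pinsker's inequality and Theorem 1 give the stated bound.

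For the number of calls, put $Y=n\mathcal K(\Delta+1)/\varepsilon_0$ and $\varepsilon=Y^{-C}$. Then $1+7\rho/\alpha=O(C\mathcal K\log Y)$. So $m=O(C\mathcal K\log^2Y)$ makes the second term of the bound at most $\varepsilon_0/2$. For a large absolute $C$, the first term is also at most $\varepsilon_0/2$. ∎

### A.4 Proof of Theorem 3

We simulate the dual update from a noisy copy of $x$. This needs two scalar simulations.

**Lemma 1.** *There are randomized procedures, which are not given $t$, with the following guarantees for all real $|t|\le a$.*

*(a) Let $E$ be holomorphic near the disc of radius $25a$ and real on the real axis, with $E(0)=E'(0)=0$ and $|E''|\le\kappa$ on the disc. From $y\sim\mathcal N(t,1)$ one can generate $\mathcal N(\sqrt2E(t),1)$ with TV error at most $3\delta$.*

*(b) Let $\psi$ be mild with kernel $K$. From $y\sim\mathcal N(t,1/2)$ one can generate the law proportional to $K(w)\gamma(w-t)$ with TV error at most $4\delta$.*

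*Proof.* In each part we give a kernel of mass at most one. The missing mass is assigned arbitrarily.

(a) For real $o$, let $\psi_o=-\sqrt2\,oE+E^2$, so that $\gamma(o)e^{-\psi_o(t)}=\gamma(o-\sqrt2E(t))$. As in (A.5),
$$|\psi_o''|\le\theta\max\{1,|o|/(2a)\}.$$
So $\psi_o$ is mild for $|o|\le2a$. Define $K_o^\circ$ and $K_o$ by the usual formulas for all $o$.

For $|o|>2a$, we have $|e^{-\psi_o}|\le e^{a|o|/4}\le e^{o^2/8}$ on the disc. Also $\mathbb E|y+\mathrm iZ|^j\le(4a)^j$ for $|y|\le3a$ and $j\le N$. Cauchy's estimate then gives $|K_o^\circ(y)|\le2e^{o^2/8}$ for such $o$ and $y$.

The identity $\int\gamma(o)e^{-\psi_o(t)}do=1$ holds on the whole disc, and $f\mapsto K^\circ$ is linear. Hence $\int\gamma(o)K_o^\circ(y)\,do=1$. By (A.2), for every $y$,
$$\int_{|o|\le2a}\gamma(o)K_o(y)\,do\le1+4e^{-N}\le1+\delta .$$
Given $y$, output $o$ with density $\gamma(o)K_o(y)\mathbf 1\{|o|\le2a\}/(1+\delta)$. By Proposition 2(3), the output density is at least $1-2\delta$ times the target on $|o|\le2a$. The target has mass at most $2e^{-N/2}\le\delta$ outside this interval.

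(b) Let $K_\pm$, $K_\pm^\circ$ and $f_N^\pm$ correspond to $\pm\psi$. Let $o\sim\mathcal N(0,1/2)$ be independent of $y$, so that $y+o$ and $y-o$ are independent $\mathcal N(t,1)$ variables. Put
$$V(y)=\mathbb E_o\big[K_+(y+o)K_-(y-o)\big],$$
and define $V^\circ$ in the same way from $K_\pm^\circ$.

The convolution of the polynomial $V^\circ$ with $\mathcal N(0,1/2)$ is $f_N^+f_N^-$. Gaussian convolution is injective on polynomials, so
$$V^\circ(y)=\mathbb E_o\,(f_N^+f_N^-)(y+\mathrm io).$$
Let $|y|\le2a$. For $|o|\le a$ the truncations in $K_\pm$ are inactive, and (A.3) gives $|(f_N^+f_N^-)(y+\mathrm io)-1|\le3e^{10\theta N-N}$. For $|o|>a$ we use the growth bounds (A.3) and (A.4). With (A.2), this yields
$$V(y)\le1+3e^{10\theta N-N}+26e^{16\theta N-N/2}\le1+\delta .$$

Given $|y|\le2a$, draw $o$ with density $K_+(y+o)K_-(y-o)/(1+\delta)$ relative to $\mathcal N(0,1/2)$, and output $w=y+o$. Without the restriction on $y$, the output measure would have density
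$$K_+(w)\gamma(w-t)\,(K_-*\gamma)(t)/(1+\delta).$$
By Proposition 2(3), this is at least $(1-\delta)^2/(1+\delta)\ge1-3\delta$ times the target. The restriction removes mass at most $9e^{36\theta N}\cdot2e^{-N}\le\delta$. ∎

We now prove the theorem. Fix a regular $x$.

**Step 1: splitting Gaussian observations.** An *observation of $s$ with information $\Sigma\succeq0$* is a draw from $\mathcal N(\Sigma s,\Sigma)$. A sum of independent observations has the sum of their information matrices. The conditional law of the summands given the sum does not depend on $s$. So an observation with information $\Sigma_1+\Sigma_2$ can be split, without knowing $s$, into independent observations with information $\Sigma_1$ and $\Sigma_2$.

Let $T_i$ be the $i$-th row of $T$. An observation with information $qT_i^\top T_i$ yields a draw from $\mathcal N(T_is,1/q)$. The row $T_i$ is determined by $v_1,\dots,v_{i-1}$ and involves only the coordinates $(\sqrt\rho\,x,\eta_1,\dots,\eta_{i-1})$. The difference $\sqrt r\,u_i(x)-T_is$ is a known function of $v_1,\dots,v_{i-1}$.

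**Step 2: simulating the forward pass.** Suppose first that the procedures of Lemma 1 are replaced by exact, fresh draws from their targets. Follow the simulation until the algorithm would abort.

Before neuron $i$, we hold $v_1,\dots,v_{i-1}$. Conditionally on them, we also hold an observation of $(\sqrt\rho\,x,\eta_1,\dots,\eta_{i-1})$ with information
$$2I-2\sum_{j<i}T_j^\top T_j .$$
For $i=1$ this is a rescaling of the input $\mathcal N(x,I/(2\rho))$.

If $|t_j|\le a$ for all $j<i$, then $\sum_{j\le i}T_j^\top T_j\preceq I/8$. To see this, complete $v$ by $v_j=u_j(x)$ for $j\ge i$ and apply Step 1 of A.2. We can therefore split off two independent draws from $\mathcal N(\sqrt r\,u_i(x),1)$.

Use the first draw as $\sqrt r\,v_i$. Given $v_i$, the second minus the first has law $\mathcal N(t_i,1)$. Lemma 1(a), followed by multiplication by $\sqrt2$, turns it into an observation of $\eta_i=E_i(t_i)$ with information $2$. Appending it to the unused part restores the invariant for $i+1$.

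**Step 3: simulating the backward pass.** We now hold $v$ and an observation of $s$ with information
$$2I-2T^\top T=S+I\succeq S+2\sum_iT_i^\top T_i .$$
Split off an observation $O\sim\mathcal N(Ss,S)$ and set $\zeta=\nabla F(0)-O$. Also split off independent draws from $\mathcal N(t_i,1/2)$, one for each neuron. Lemma 1(b) turns these into $w_n,\dots,w_1$. With exact scalar draws, this reproduces the algorithm's law of $\omega$ on runs that do not abort.

Let $\Phi$ be the simulation that uses the actual procedures of Lemma 1. It outputs $z(\omega)$, or $0$ if any instruction is undefined. It never uses $x$. Coupling the $2n$ scalar steps, and adding the abort probability, shows that its output is within $7n\delta+n\delta\le2\varepsilon$ of the algorithm's $z$. By Theorem 1 it is within $3\varepsilon$ of $\mathsf G(\cdot\mid x)$.

**Step 4: Dirichlet forms.** Let $\hat f(z)=\int f\,d\mathsf D_\rho(\cdot\mid z)\in[0,1]$. The Dirichlet form of the ideal chain is
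$$\tilde{\mathcal E}(f)=\mathbb E\big(f(x)-\hat f(z)\big)^2,\qquad x\sim\tilde\pi,\quad z\sim\mathsf G(\cdot\mid x).$$
This pair is within TV distance $4\varepsilon$ of $(x,\Phi(y))$, where $x\sim\pi$ and $y\sim\mathcal N(x,I/(2\rho))$. On the other hand, $\mathcal E_*(f)=\mathbb E\operatorname{Var}(f(x)\mid y)$ is the least mean squared error of any estimator of $f(x)$ from $y$, randomized or not. Hence
$$\tilde{\mathcal E}(f)\ge\mathcal E_*(f)-4\varepsilon .$$
The pairs $(x_0,x_1)$ defining $\mathcal E$ and $\tilde{\mathcal E}$ are within TV distance $2\varepsilon$, and the integrand lies in $[0,1/2]$. So $\mathcal E(f)\ge\mathcal E_*(f)-5\varepsilon$.

**Step 5: warm starts.** Let $2\Omega f_k$ be the density of the $k$-th ideal iterate relative to $\tilde\pi$. Then $0\le f_k\le1$ and $f_{k+1}=\mathbb E[\hat f_k(z)\mid x]$. Using $\operatorname{Var}_\pi f_k\ge\operatorname{Var}_{\tilde\pi}f_k-\varepsilon$, we get
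$$\operatorname{Var}_{\tilde\pi}f_{k+1}\le\operatorname{Var}_{\tilde\pi}f_k-\tilde{\mathcal E}(f_k)\le(1-\gamma_*)\operatorname{Var}_{\tilde\pi}f_k+5\varepsilon .$$
The TV distance of the $m$-th ideal iterate from $\tilde\pi$ is at most $\Omega\sqrt{\operatorname{Var}_{\tilde\pi}f_m}$. Iterate the inequality and apply Theorem 1. ∎

### A.5 Proof of Theorem 4

Take $g(x)=\sum_i\varphi(x_i)$, so that $A=I$, $W=0$ and $\beta=(1,\dots,1)$. Let
$$e^{-\varphi(t)}=\sum_{j\in\mathbb Z}b_je^{\mathrm ijt},\qquad b_j=b_{-j}\ge0 .$$
For an integer $k\ge1$,
$$\mathbb E_\pi\cos(kx_1)=\frac{\sum_jb_je^{-(k+j)^2/2}}{\sum_jb_je^{-j^2/2}}\ge\frac{b_k}{\sum_jb_j}.$$
Suppose the right side is at least $q>0$, and that
$$e^{-k^2/(2(1+\rho))}\le q/3. \tag{A.12}$$
Given the past, the answer to each call has independent Gaussian coordinates of variance at least $1/(1+\rho)$. Whatever their means, each satisfies $|\mathbb E\cos(kx_i)|\le q/3$.

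Consider the set $\{x:\frac1d\sum_i\cos(kx_i)\ge2q/3\}$. By Hoeffding's inequality, it has posterior mass at least $1-e^{-dq^2/18}$. Each answer lies in it with probability at most $e^{-dq^2/18}$. The output is one of the answers, so a TV error of at most $1/2$ forces
$$m+1\ge\tfrac12e^{dq^2/18}. \tag{A.13}$$

**Part 1.** Take $b_j=e^{-3|j|}$. Then $e^{-\varphi}$ is a Poisson kernel, and
$$\varphi''(t)=2\sum_{j\ge1}je^{-3j}\cos(jt).$$
On $|\operatorname{Im}t|\le1$ its modulus is at most $2\sum_{j\ge1}je^{-2j}<1/2$. Let $k=\lfloor(\log d)/12\rfloor$ and $q=e^{-3k}/2\ge d^{-1/4}/2$. Condition (A.12) holds when $1+\rho\le k/10$. Then (A.13) gives $m+1\ge\frac12e^{\sqrt d/72}$.

**Part 2.** Let $k=\lfloor d^{1/4}/\sqrt{\log d}\rfloor$ and $e^{-\varphi(t)}=1+\cos(kt)/(4k^2)$. On the real axis, $|\varphi''|\le\frac13+\frac19<\frac12$. Take $q=1/(10k^2)$. Condition (A.12) holds when $\rho\le c_1\sqrt d/\log^2d$, for small $c_1$ and large $d$. Then (A.13) gives $m+1\ge\frac12e^{(\log d)^2/1800}$. ∎
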